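# The reach of finitely many partial operations in the reconfiguration CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconfiguration constraint satisfaction problem (RCSP) asks whether two solutions of a CSP instance are joined by single-variable changes that pass only through solutions. Kimura proposed studying it through partial polymorphisms. We ask when finitely many partial operations guarantee tractability, meaning that every finite language they preserve has its RCSP in P. Assuming P ≠ PSPACE, we settle this question on the Boolean domain. Exactly three maximal classes are obtained in this way, and operations of arity five suffice while arity four does not. These classes miss some tractable languages: there is a tractable relation with six tuples such that every finite set of its partial polymorphisms also preserves a PSPACE-complete language. Under the same assumption, and with non-idempotent operations allowed, no bound on the arity exists on three elements. Finally, partial polymorphisms of arity at most five do guarantee tractability for loopless square-free graphs, for circular cliques of ratio below four, and for the two digraph classes of Lévêque, Mühlenthaler and Suzan.

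## 1 Introduction

In the constraint satisfaction problem (CSP), one seeks values for a set of variables that satisfy a list of constraints. In the reconfiguration CSP (RCSP), two solutions are given, and one must decide whether the first can be turned into the second by changing one variable at a time without violating a constraint. This framework includes Boolean satisfiability reconfiguration and graph recoloring.

On the Boolean domain, the RCSP with constants is in P for three classes of languages and is PSPACE-complete otherwise (Gopalan et al., 2009; Schwerdtfeger, 2014). The three classes consist of the safely OR-free, the safely NAND-free, and the safely componentwise bijunctive relations.

Kimura (2025) introduced an algebraic approach to the RCSP based on partial operations. That paper characterizes each of the first two classes by one ternary partial operation, the ordered partial Maltsev operation, and shows that this operation gives tractability on every finite domain. It also finds two obstacles. The third class is not characterized by any finite set of partial operations, and the tractable circular clique $C_{6,2}$ is preserved by no ordered partial Maltsev operation.

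These obstacles leave open whether each tractable language has finitely many partial polymorphisms that account for its tractability. For instance, the third class could be a union of finitely characterized classes. We study this possibility.

**Our contribution.** We say that a set of partial operations *guarantees tractability* if every constraint language that it preserves has its RCSP in P.

First, we classify the finite sets $F$ of Boolean partial operations (Theorem 3.2). We introduce four 5-ary *ladder operations*, which define a proper subclass of the safely componentwise bijunctive relations. If the relations preserved by $F$ are all safely OR-free, all safely NAND-free, or all invariant under the ladder operations, then $F$ guarantees tractability. Otherwise $F$ preserves a PSPACE-complete language. In particular, the relation
$$z\ne z'\ \wedge\ \neg(x=y=z)$$
has a tractable RCSP, but every finite set of its partial polymorphisms preserves a PSPACE-complete language. The arity five cannot be lowered unless P = PSPACE (Proposition 3.10).

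Next, we show that three elements behave differently (Theorem 4.1). For every $k$ we construct a language whose tractability is guaranteed by finitely many partial polymorphisms, while those of arity at most $k$ preserve a PSPACE-complete language. The construction uses non-idempotent operations.

Finally, we remove the second obstacle (Theorem 5.1). For the tractable graphs and digraphs of Wrochna (2020), Brewster et al. (2016), and Lévêque et al. (2025) listed in Section 5, the partial polymorphisms of arity at most five guarantee tractability. This extends those recoloring results to classes of relations of arbitrary arity.

**Related work.** The closest result is Theorem 4.2 of Kimura (2025), which excludes an exact finite description of the safely componentwise bijunctive relations. Our lower bound excludes every finitely described tractable class containing one fixed relation, unless P = PSPACE. We use the path-shaped relations of Kimura's Lemma 4.3 and the observation, made there, that a $k$-ary operation sees only $k$ tuples at a time. The new step is to express large subrelations of all these paths from OR, NAND, and one failure of a ladder operation.

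Lagerkvist and Wahlström (2017) showed that the partial polymorphisms of a finite Boolean language with only essentially unary polymorphisms are not finitely generated. This does not decide whether finitely many of them guarantee an algorithm. Classes defined by a few partial operations were studied for exponential-time algorithms by Lagerkvist and Wahlström (2021).

For recoloring, Cereceda et al. (2011) solved the case of three colors, and Wrochna (2020) treated all loopless square-free graphs by homotopy. Further cases are due to Brewster et al. (2016), Lee et al. (2023), and Lévêque et al. (2025). Wrochna asked how far the method extends to relations of arbitrary arity, and Kimura suggested combining it with the algebraic approach. Section 5 combines Wrochna's analysis of homotopy classes with the unique-local-minimum argument of Gopalan et al. and Kimura.

**Organization.** Section 2 gives definitions and known results. Section 3 treats the Boolean domain, Section 4 the three-element domain, and Section 5 digraphs. Section 6 lists open questions.

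## 2 Preliminaries

### 2.1 Definitions

Let $D$ be a finite domain and let $\Delta_D$ be its equality relation. A *constraint language* is a finite set of nonempty relations on $D$. For any set $\Gamma$ of relations, a *$\Gamma$-formula* is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$, where variables may repeat. A *$\Gamma_{\mathrm C}$-formula* may also have elements of $D$ as arguments. A formula $I$ *expresses* its set of solutions $s(I)$.

The *solution graph* $G(R)$ of a relation $R$ has vertex set $R$, and two tuples are adjacent if they differ in exactly one coordinate. The problem $\mathrm{RCSP}(\Gamma)$ asks, for a $\Gamma$-formula $I$ and two solutions $s,t$, whether they are connected in $G(s(I))$. The problem $\mathrm{RCSP}_{\mathrm C}(\Gamma)$ is the same question for $\Gamma_{\mathrm C}$-formulas. Both are in PSPACE.

We write $u[i\leftarrow a]$ for the tuple $u$ with coordinate $i$ set to $a$. On $\{0,1\}$ we write $\bar a=1-a$, and $u\oplus e_i$ is $u$ with coordinate $i$ flipped.

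### 2.2 Partial polymorphisms and tractability

A $k$-ary *partial operation* is a map $f$ from a subset of $D^k$ to $D$. To apply it to $k$ tuples, write them as the rows of a matrix and apply $f$ to each column. The result is defined if all columns lie in the domain of $f$. The operation *preserves* $R$, or is a *partial polymorphism* of $R$, if every defined result on tuples of $R$ lies in $R$. We then also call $R$ *invariant* under $f$.

Let $\mathrm{pPol}(\Gamma)$ be the set of partial operations preserving all relations of $\Gamma$, and let $\mathrm{pPol}_k(\Gamma)$ be the finite subset of those of arity at most $k$. Let $\mathrm{Inv}(F)$ be the set of relations invariant under all members of $F$. It contains $\Delta_D$ and every relation expressed by an $\mathrm{Inv}(F)$-formula, and it is closed under adding unconstrained coordinates.

**Definition 2.1.** A set $F$ of partial operations *guarantees tractability* if $\mathrm{RCSP}(\Gamma)$ is in P for every constraint language $\Gamma\subseteq\mathrm{Inv}(F)$. It *admits hardness* if $\mathrm{RCSP}(\Gamma)$ is PSPACE-complete for some such $\Gamma$.

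If P ≠ PSPACE, these properties exclude each other. The next lemma is the basic step in the Galois correspondence of Geiger (1968) and Romov (1981).

**Lemma 2.2.** Let $t^1,\dots,t^k,v\in D^n$. Suppose that $v$ satisfies every constraint over $\Gamma\cup\{\Delta_D\}$ that all of $t^1,\dots,t^k$ satisfy. Then $(t^1_j,\dots,t^k_j)\mapsto v_j$, for $1\le j\le n$, defines a partial polymorphism of $\Gamma$.

*Proof.* The equality constraints make the map well defined. A defined application to tuples of $R\in\Gamma$ selects a list of coordinates on which every $t^i$ satisfies $R$. The result is $v$ on that list, which satisfies $R$ by assumption. ∎

**Lemma 2.3.** $\mathrm{RCSP}_{\mathrm C}(\Gamma)$ reduces in polynomial time to $\mathrm{RCSP}(\Gamma\cup\{\Delta_D\})$.

*Proof.* Replace each constant $d$ by a variable $c_d$. Add a variable $c'_d$ and the constraint $c_d=c'_d$, and give both variables the value $d$ in both solutions. Neither can ever change. ∎

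Thus allowing constants does not change Definition 2.1.

### 2.3 Known results for the Boolean RCSP

Let $\mathrm{OR}=\{01,10,11\}$ and $\mathrm{NAND}=\{00,01,10\}$. A Boolean relation is *safely OR-free* if OR cannot be obtained from it by identifying variables and substituting constants. *Safely NAND-free* is defined likewise. These classes are denoted by $\Gamma_{\mathrm{SOF}}$ and $\Gamma_{\mathrm{SNF}}$.

A relation is *bijunctive* if it is defined by a 2-CNF formula or, equivalently, is invariant under the majority operation $\mathrm{maj}$ (Schaefer, 1978). It is *componentwise bijunctive* if every component of its solution graph is bijunctive. The class $\Gamma_{\mathrm{SCB}}$ of *safely componentwise bijunctive* relations consists of those that have this property and keep it under all identifications of variables. A set of relations is *safely tight* if it is contained in $\Gamma_{\mathrm{SOF}}$, $\Gamma_{\mathrm{SNF}}$, or $\Gamma_{\mathrm{SCB}}$.

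**Theorem 2.4** (Gopalan et al., 2009; Schwerdtfeger, 2014). For a Boolean constraint language $\Gamma$, the problem $\mathrm{RCSP}_{\mathrm C}(\Gamma)$ is in P if $\Gamma$ is safely tight, and is PSPACE-complete otherwise.

**Theorem 2.5** (Kimura, 2025, Theorems 3.5 and 3.6). Each of $\Gamma_{\mathrm{SOF}}$ and $\Gamma_{\mathrm{SNF}}$ equals $\mathrm{Inv}(\{f\})$ for a ternary partial operation $f$.

## 3 Boolean relations and the ladder operations

We state the classification in Section 3.1 and prove its two directions in Sections 3.2 and 3.3.

### 3.1 Ladder operations and the classification

**Definition 3.1.** For $\alpha,\beta\in\{0,1\}$, the *ladder operation* $L_{\alpha\beta}$ is given by
$$
\begin{aligned}
L_{\alpha\beta}(\alpha,\bar\alpha,\bar\alpha,\bar\alpha,\alpha)&=\alpha,\\
L_{\alpha\beta}(\bar\beta,\bar\beta,\beta,\beta,\beta)&=\beta,\\
L_{\alpha\beta}(c,c,c,d,d)&=c\qquad(c,d\in\{0,1\}),
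\end{aligned}
$$
and is undefined elsewhere. We call the first input the *$\alpha$-column* and the second the *$\beta$-column*. The inputs in the third line with $c\neq d$ are *jump columns*. Let $\Gamma_{\mathrm L}$ be the set of relations invariant under all four ladder operations.

Where it is defined, $L_{\alpha\beta}(a_1,\dots,a_5)$ equals both $\mathrm{maj}(a_1,a_3,a_5)$ and $a_1\oplus a_2\oplus a_3$. Hence $\Gamma_{\mathrm L}$ contains all bijunctive and all affine relations.

**Theorem 3.2.** Let $F$ be a finite set of partial operations on $\{0,1\}$. If $\mathrm{Inv}(F)$ is contained in $\Gamma_{\mathrm{SOF}}$, $\Gamma_{\mathrm{SNF}}$, or $\Gamma_{\mathrm L}$, then $F$ guarantees tractability. Otherwise $\mathrm{Inv}(F)$ is not safely tight, and $F$ admits hardness.

The relations OR, NAND, $\bar x\vee\bar y\vee\bar z$ and $x\vee y\vee z$ show that the three classes are pairwise incomparable. So, if P ≠ PSPACE, they are exactly the maximal tractable classes defined by finitely many Boolean partial operations. Together with Theorem 2.5, we obtain the following.

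**Corollary 3.3.** Let $\Gamma$ be a Boolean constraint language. If it is contained in $\Gamma_{\mathrm{SOF}}$, $\Gamma_{\mathrm{SNF}}$, or $\Gamma_{\mathrm L}$, then $\mathrm{pPol}_5(\Gamma)$ guarantees tractability. Otherwise every finite subset of $\mathrm{pPol}(\Gamma)$ admits hardness.

**Example 3.4.** Let
$$S=\{(x,y,z,z')\in\{0,1\}^4 : z\neq z'\text{ and not }x=y=z\}.$$
After any identification of variables, $z$ and $z'$ are constant on each component, and fixing them leaves a bijunctive relation. Bijunctive relations are componentwise bijunctive, for example by Lemma 3.5 below. Thus $S\in\Gamma_{\mathrm{SCB}}$, and $\mathrm{RCSP}_{\mathrm C}(\{S\})$ is in P.

On the other hand, $S(x,y,0,1)$ is OR and $S(x,y,1,0)$ is NAND. Moreover, the five tuples below lie in $S$, while
$$L_{00}(0101,\ 1101,\ 1001,\ 1010,\ 0010)=0001\notin S.$$
Therefore every finite set of partial polymorphisms of $S$ admits hardness.

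### 3.2 Relations invariant under the ladder operations

Consider the following condition on a Boolean relation $R$.

> $(*)$ Let $i\neq j$, and let $u,v$ lie in one component of $G(R)$ and agree at $i$ and $j$. If $u\oplus e_j$, $u\oplus e_i\oplus e_j$ and $v\oplus e_i$ belong to $R$, then so does $u\oplus e_i$.

Every $R\in\Gamma_{\mathrm L}$ satisfies $(*)$, because for $\alpha=\bar u_i$ and $\beta=u_j$ we have
$$L_{\alpha\beta}(u\oplus e_i\oplus e_j,\ u\oplus e_j,\ u,\ v,\ v\oplus e_i)=u\oplus e_i. \tag{1}$$

The next proof is a convexity argument of the kind used for median graphs (Mulder, 1980).

**Lemma 3.5.** If $R$ satisfies $(*)$, then no shortest path in $G(R)$ flips a coordinate twice, and $R$ is componentwise bijunctive. In particular, $\Gamma_{\mathrm L}\subseteq\Gamma_{\mathrm{SCB}}$.

*Proof.* We begin with a claim. Let $u^0,\dots,u^m$ be a path that flips no coordinate twice and does not flip $i$. If $u^0\oplus e_i$ and $u^m\oplus e_i$ lie in $R$, then so does every $u^h\oplus e_i$. This follows by induction on $h$: apply $(*)$ with $u=u^h$, $v=u^m$, and $j$ the coordinate flipped in step $h$.

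Suppose that a path flips some coordinate twice. Choose two flips of the same coordinate $i$ that are as close together as possible. The claim applies to the segment between them, so both flips can be omitted. The path is therefore not shortest.

Now fix $a,b$ in a component $K$. We show that $\mathrm{maj}(a,b,c)\in K$ for all $c\in K$, by induction along a path starting at $c=a$. Suppose that $m=\mathrm{maj}(a,b,c)\in K$ and $c\oplus e_i\in K$. If $a_i=b_i$, the majority does not change. Otherwise $m_i=c_i$, and we need $m\oplus e_i\in R$.

By symmetry, assume $b_i\ne m_i$. Follow a shortest path from $c$ to $m$, and then a shortest path from $m$ to $b$, stopping just before it flips $i$. The first part flips only coordinates where $a$ and $b$ agree. The second flips only coordinates where they differ. The claim applies to the whole path and gives $m\oplus e_i\in R$.

The last assertion holds because $\Gamma_{\mathrm L}$ is closed under identification of variables. ∎

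### 3.3 Hardness for the remaining finite sets

**Definition 3.6.** Let $\ell\ge2$ be even. Put $w^0=(\bar\beta,\beta,\dots,\bar\beta,\beta)\in\{0,1\}^\ell$, and obtain $w^h$ from $w^0$ by flipping the first $h$ coordinates. On the variables $(x,y_1,\dots,y_\ell)$, define
$$\Lambda^{\alpha\beta}_\ell=\{(\bar\alpha,w^h):0\le h\le\ell\}\ \cup\ \{(\alpha,w^0),(\alpha,w^\ell)\}.$$

For $\alpha=\beta=0$, this is the relation $M^{(\ell+1)}$ of Kimura (2025).

**Lemma 3.7.** The graph $G(\Lambda_\ell^{\alpha\beta})$ is connected, and $\Lambda_\ell^{\alpha\beta}$ is not invariant under $\mathrm{maj}$. Moreover, $\mathrm{RCSP}_{\mathrm C}(\{\Lambda^{00}_\ell\})$ is PSPACE-complete.

*Proof.* The tuples form the path $(\alpha,w^0),(\bar\alpha,w^0),\dots,(\bar\alpha,w^\ell),(\alpha,w^\ell)$. The majority of its two ends and $(\bar\alpha,w^1)$ is the missing tuple $(\alpha,w^1)$.

Let $\alpha=\beta=0$. Fixing $y_2,\dots,y_\ell$ as in $w^0$ gives OR. Fixing $x=1$ and $y_3,\dots,y_\ell$ as in $w^0$ gives NAND. Hence Theorem 2.4 applies. ∎

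The main step is that the path becomes expressible once it is cut. The two coordinates at the cut tell a constraint on which side a tuple lies.

**Lemma 3.8.** Let $\Gamma$ be a set of Boolean relations that is contained in neither $\Gamma_{\mathrm{SOF}}$ nor $\Gamma_{\mathrm{SNF}}$ and is not invariant under $L_{\alpha\beta}$. For every even $\ell$ and every $1\le i<\ell$, a $\Gamma_{\mathrm C}$-formula expresses
$$Q_i=\Lambda^{\alpha\beta}_\ell\setminus\{(\bar\alpha,w^i)\}.$$

*Proof.* By assumption, OR and NAND are expressible. Take five tuples witnessing that $L_{\alpha\beta}$ fails to preserve a relation of $\Gamma$. In that relation, put one variable at all $\alpha$-columns, one at all $\beta$-columns, one at each of the two kinds of jump column, and constants at the constant columns. This expresses a 4-ary relation $C$, possibly with unconstrained coordinates, that contains
$$(\alpha,\bar\beta,0,1),\quad(\bar\alpha,\bar\beta,0,1),\quad(\bar\alpha,\beta,0,1),\quad(\bar\alpha,\beta,1,0),\quad(\alpha,\beta,1,0) \tag{2}$$
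and does not contain $(\alpha,\beta,0,1)$.

For each $j<\ell$, impose $(y_j,y_{j+1})\neq(w^0_j,w^0_j)$, which is an OR or a NAND constraint. It says that $y_{j+1}$ differs from its value in $w^0$ only if $y_j$ does. Together these constraints say that $y=w^h$ for some $h$.

Next impose $y_i\ne y_{i+1}$, the conjunction of OR and NAND. This excludes exactly $h=i$. Name these two variables $z,z'$ so that $(z,z')=(0,1)$ for $h<i$ and $(z,z')=(1,0)$ for $h>i$. Finally, impose
$$C(x,y_1,z,z')\ \wedge\ C(x,y_\ell,z',z).$$

We have $w_1^h=\bar\beta$ only for $h=0$, and $w_\ell^h=\bar\beta$ only for $h=\ell$. Hence, on every tuple of $Q_i$, both argument lists occur in (2). The first constraint excludes $(\alpha,w^h)$ for $0<h<i$, and the second excludes it for $i<h<\ell$. The solutions are therefore exactly the tuples of $Q_i$. ∎

Since $F$ need not preserve the constants, one more lemma is needed. Let $\mathrm{cl}(X)$ be the smallest relation in $\mathrm{Inv}(F)$ containing $X$, and put $Q^+=Q\times\{(0,1)\}$.

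**Lemma 3.9.** Suppose that $\Gamma=\mathrm{Inv}(F)$ is contained in $\Gamma_{\mathrm{SCB}}$ but in neither $\Gamma_{\mathrm{SOF}}$ nor $\Gamma_{\mathrm{SNF}}$. Let $Q\neq\emptyset$ be expressed by a $\Gamma_{\mathrm C}$-formula. Then:

(a) the tuples of $\mathrm{cl}(Q^+)$ ending in $(0,1)$ are exactly those of $Q^+$;

(b) $\mathrm{cl}(Q^+)=\bigcup_{u\in Q^+}\mathrm{cl}(\{u\})$.

*Proof.* Replace the constants $0,1$ in the formula by two new variables. This gives a relation in $\Gamma$ whose tuples ending in $(0,1)$ are those of $Q^+$. It contains $\mathrm{cl}(Q^+)$, which proves (a).

For (b), let $v\in\mathrm{cl}(Q^+)$ end in $(a,b)$. Write $Q^+$ as the rows of a matrix. By Lemma 2.2, the map $f$ sending its $j$th column to $v_j$ preserves $\Gamma$. The last two columns are constant, so the unary operation $\varphi$ with $\varphi(0)=a$ and $\varphi(1)=b$ also preserves $\Gamma$.

If $a\ne b$, then $\varphi$ is the identity or negation. By (a), $u=\varphi(v)$ lies in $Q^+$, and $v=\varphi(u)\in\mathrm{cl}(\{u\})$.

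Let $a=b=0$. It suffices to show that $v$ is the zero tuple, since then $v=\varphi(u)$ for any $u\in Q^+$. Otherwise $f(c_1,\dots,c_m)=1$ for some column $c$. The partial operation $g(x_0,x_1)=f(x_{c_1},\dots,x_{c_m})$ preserves $\Gamma$ and satisfies
$$g(0,0)=g(1,1)=0,\qquad g(0,1)=1.$$
So $\mathrm{cl}(\mathrm{OR}^+)$ contains $g(0101,1101)=1000$ and $\varphi(0101)=0000$. It therefore contains the path
$$0101,\ 1101,\ 1001,\ 1000,\ 0000.$$
Being componentwise bijunctive, it also contains $\mathrm{maj}(0101,1001,0000)=0001$. This contradicts (a) for OR.

The case $a=b=1$ is dual, with NAND in place of OR. ∎

*Proof of Theorem 3.2.* The first assertion follows from Lemma 3.5 and Theorem 2.4.

Suppose that $\Gamma=\mathrm{Inv}(F)$ lies in none of the three classes, and assume for a contradiction that $\Gamma\subseteq\Gamma_{\mathrm{SCB}}$. Choose $L_{\alpha\beta}$ that does not preserve $\Gamma$. Let $k\geq1$ bound the arities in $F$, take an even $\ell>k+1$, and write $\Lambda=\Lambda_\ell^{\alpha\beta}$.

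Any $k$ tuples of $\Lambda$ lie in a common $Q_i$. By Lemmas 3.8 and 3.9(b), the relation
$$R=\bigcup_{u\in\Lambda^+}\mathrm{cl}(\{u\})$$
equals $\bigcup_{i=1}^{\ell-1}\mathrm{cl}(Q_i^+)$, and any $k$ tuples of $R$ lie in a common $\mathrm{cl}(Q_i^+)$. Hence $R\in\mathrm{Inv}(F)$.

By Lemma 3.9(a), the tuples of $R$ ending in $(0,1)$ are those of $\Lambda^+$. By Lemma 3.7, they lie in one component, and three of them have their majority outside $R$. This contradicts $R\in\Gamma_{\mathrm{SCB}}$.

Thus $\Gamma$ is not safely tight, and at most three of its relations witness this. Theorem 2.4 and Lemma 2.3 show that $F$ admits hardness. ∎

**Proposition 3.10.** There is a constraint language $\Gamma\subseteq\Gamma_{\mathrm L}$ such that $\mathrm{pPol}_4(\Gamma)$ admits hardness.

*Proof.* Consider a defined application of $L_{\alpha\beta}$ to $t^1,\dots,t^5$. The result is $t^3$ if there is no $\alpha$-column, $t^1$ if there is no $\beta$-column, and $t^5$ if there is no jump column. If all three kinds occur, the five tuples are distinct. Hence every relation with at most four tuples lies in $\Gamma_{\mathrm L}$.

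Let $\Gamma$ consist of the four-element subsets of $\Lambda_2^{00}$. Every member of $\mathrm{pPol}_4(\Gamma)$ preserves $\Lambda_2^{00}$, so Lemmas 3.7 and 2.3 apply. ∎

## 4 Unbounded arity on three elements

In this section, $D=\{0,1,2\}$.

**Theorem 4.1.** For every $k\ge1$ there is a constraint language $\Gamma_k$ on $D$ such that a finite subset of $\mathrm{pPol}(\Gamma_k)$ guarantees tractability, while $\mathrm{pPol}_k(\Gamma_k)$ admits hardness.

**Corollary 4.2.** Assume P ≠ PSPACE. Among the classes $\mathrm{Inv}(F)$ on $D$ with $F$ finite and guaranteeing tractability, there is no finite list such that every class is contained in a member of the list.

*Proof.* Let $k$ bound the arities used in such a list. Then $\Gamma_k\subseteq\mathrm{Inv}(F)$ for a listed $F$. Hence $F\subseteq\mathrm{pPol}_k(\Gamma_k)$, and $F$ admits hardness. ∎

The idea of the construction is to permit a ladder operation only when an extra tuple marks its jump columns. The whole relation will generate every mark that is needed, whereas any $k$ of its tuples will generate only small marks.

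### 4.1 The operations and an algorithm

Put $q=k^2$. For a set $Z$ of coordinates, the *mark* $m_Z$ is the tuple equal to $0$ on $Z$ and to $2$ elsewhere. Let $F_k$ consist of the following operations, each undefined except where specified.

1. For $a\in\{0,1\}$ and distinct $b,c\in D$, the operation $A_{abc}$ sends $(a,2,a)$ to $2$, sends $(b,b,c)$ to $c$, and sends $(d,d,d)$ to $d$ for all $d\in D$.
2. The operation $E$ takes $q+1$ pairs of arguments. It is defined if each pair is constant or equals $(0,1)$. Its value is $0$ if some pair equals $(0,1)$, and $2$ otherwise.
3. The operation $N$ has domain $\{0,2\}^{q+2}$. Its value is $0$ if at least $q+1$ arguments are $0$, and $2$ otherwise.
4. For $\alpha,\beta\in\{0,1\}$, the 6-ary operation $L'_{\alpha\beta}$ is obtained from $L_{\alpha\beta}$ by appending $0$ to each jump column and $2$ to each other input, keeping the values. In addition, $L'_{\alpha\beta}(2,\dots,2)=2$.

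**Lemma 4.3.** $F_k$ guarantees tractability.

*Proof.* Let $R\in\mathrm{Inv}(F_k)$ be the solution set of an instance with given solutions $s,t$. For $u\in R$, put
$$W(u)=\{j:u[j\leftarrow2]\in R\}.$$
This set is constant on each component. Indeed, let $u,u'\in R$ differ only at $i$, and let $j\in W(u)$. If $j=i$ or $u_j=2$, then clearly $j\in W(u')$. Otherwise $A_{u_j u_i u'_i}$ sends $u,\ u[j\leftarrow2],\ u'$ to $u'[j\leftarrow2]$.

We can therefore set the coordinates in $W(u)$ to $2$ one at a time, reaching a tuple $\hat u$ in the same component. Adjacent tuples give equal or adjacent tuples in this way. Let $R_W$ be the set of tuples of $R$ that equal $2$ exactly on $W$, regarded as a Boolean relation on the other coordinates. Then $s$ and $t$ are connected if and only if $W(s)=W(t)=:W$ and $\hat s,\hat t$ are connected in $G(R_W)$.

Call a coordinate *movable* if two tuples of $R$ differ only there, with values $0$ and $1$. We claim that $m_Z\in R$ for every set $Z$ of movable coordinates. For $|Z|\le q+1$, apply $E$ to witnessing pairs, padded with pairs of equal tuples. For larger $Z$, choose distinct $j_1,\dots,j_{q+2}\in Z$. The marks $m_{Z\setminus\{j_h\}}$ lie in $R$ by induction, and $N$ sends them to $m_Z$.

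Two tuples $u,v$ in one component of $G(R_W)$ differ on a set $Z$ of movable coordinates. Thus (1) can be carried out by $L'_{\alpha\beta}$, with $m_Z$ as the sixth argument. It follows that $R_W$ satisfies $(*)$.

Starting from $\hat s$, repeatedly flip a coordinate that differs from $\hat t$, as long as this can be done within $R_W$. By Lemma 3.5, the procedure reaches $\hat t$ exactly when $\hat s$ and $\hat t$ are connected. All steps take polynomial time. ∎

### 4.2 A hard relation with invariant subrelations

Let $\ell=2q+4$ and $\Lambda=\Lambda^{00}_\ell$. Let $B$ be the set of marks of length $\ell+1$ with at most $q$ zeros.

Call tuples $u,v$ *near* if $(u_j,v_j)$ is the same ordered pair at all coordinates where they differ. We use two facts.

* No tuple of $\Lambda$ is near a tuple of $B$. A tuple of $\Lambda$ has at least $\ell/2-1>q$ zeros and at least that many ones, so both $(0,2)$ and $(1,2)$ occur.
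* Near tuples of $\Lambda$ differ in at most one $y$-coordinate. Indeed, $w^h$ and $w^{h'}$ differ on an interval, along which the ordered pairs alternate.

**Lemma 4.4.** If $X\subseteq\Lambda$ and $|X|\le k$, then $X\cup B\in\mathrm{Inv}(F_k)$.

*Proof.* We check a defined application of each operation to tuples $t^1,t^2,\dots$ of $X\cup B$.

For $A_{abc}$, the result is $t^3$ unless a column $(a,2,a)$ occurs. In that case $t^2\in B$. As $t^1$ is near both $t^2$ and $t^3$, we get $t^3\in B$. The result arises from $t^3$ by changing entries to $2$, so it lies in $B$.

For $E$, each pair of input tuples is near, so it lies within $B$ or within $X$. A pair within $B$ consists of equal tuples, because marks contain no $1$. A pair within $X$ differs in at most two coordinates. The result is a mark with at most $2\binom k2\le q$ zeros.

For $N$, all inputs lie in $B$, since every tuple of $\Lambda$ contains a $1$. The result has at most $q(q+2)/(q+1)<q+1$ zeros.

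For $L'_{\alpha\beta}$, the result is $t^3$ if there is no $\alpha$-column and $t^1$ if there is no $\beta$-column. We show that these two kinds cannot both occur. If they do, then $t^1,t^2,t^4,t^5$ are distinct. One of them contains a $1$ and so lies in $\Lambda$. Hence there is no all-$2$ column, and $t^1,\dots,t^5$ all lie in $\Lambda$.

The pairs $t^1,t^2$ and $t^4,t^5$ are near, and each differs exactly on the $\alpha$-columns. If $y_j$ were such a column, all four tuples would have $y$-part $w^{j-1}$ or $w^j$. But $\Lambda$ has at most three such tuples. So $x$ is the only $\alpha$-column, and the two pairs are the two end edges of the path $\Lambda$.

Consequently $t^2$ and $t^4$ differ in every $y$-coordinate. Since $t^3$ is near $t^2$, the tuples $t^3$ and $t^4$ differ in at least $\ell-1>q$ coordinates. These are jump columns, so $t^6$ is a mark with more than $q$ zeros. Such a mark is not in $X\cup B$. ∎

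*Proof of Theorem 4.1.* Put $\Gamma_k=\{X\cup B:X\subseteq\Lambda,\ |X|=k\}$. By Lemmas 4.3 and 4.4, $F_k$ is a finite subset of $\mathrm{pPol}(\Gamma_k)$ that guarantees tractability.

Any $k$ tuples of $\Lambda\cup B$ lie in one member of $\Gamma_k$, so $\mathrm{pPol}_k(\Gamma_k)$ preserves $\Lambda\cup B$. In an instance of $\mathrm{RCSP}_{\mathrm C}(\{\Lambda\})$, replace $\Lambda$ by $\Lambda\cup B$. Changing one variable turns the tuple in each constraint into a near tuple, so no constraint can pass from $\Lambda$ to $B$. The answer is therefore unchanged. Lemmas 3.7 and 2.3 complete the proof. ∎

## 5 Digraphs with topological recoloring algorithms

Let $H=(D,A)$ be a fixed digraph, and regard undirected graphs as symmetric digraphs. A 4-cycle has *algebraic girth zero* if it has two forward and two backward arcs. We consider three types of digraph, where subgraphs need not be induced.

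(i) $H$ is loopless and contains no 4-cycle of algebraic girth zero.

(ii) $H$ has a loop at every vertex and contains neither such a 4-cycle nor a transitive triangle.

(iii) $H$ is the circular clique $C_{p,q}$ with $2\le p/q<4$. Its vertices are $0,\dots,p-1$, and $(a,b)\in A$ if $q\le|a-b|\le p-q$.

The problem $\mathrm{RCSP}(\{A\})$ is known to be in P for types (i) and (ii) (Lévêque et al., 2025) and for type (iii) (Brewster et al., 2016). Type (i) includes the loopless square-free graphs of Wrochna (2020). Type (ii) includes the reflexive graphs of girth at least five of Lee et al. (2023).

**Theorem 5.1.** If $H$ has type (i), (ii), or (iii), then $\mathrm{pPol}_5(\{A\})$ guarantees tractability.

We derive two local closure properties, lift the solutions to a tree, and then walk greedily toward each of polynomially many lifts of the target solution.

### 5.1 Local closure properties

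Let $I$ be a formula over a constraint language invariant under $\mathrm{pPol}_5(\{A\})$. Let $R=s(I)$ and $s,t\in R$. Define a digraph $J$ on the variables as follows. For $x\neq y$, the pair $(x,y)$ is an arc if some single constraint contains both variables and all its satisfying assignments $u$ have $(u_x,u_y)\in A$. We can compute $J$ in polynomial time, and every solution is a homomorphism $J\to H$.

**Lemma 5.2.**

(a) Let $x\neq y$, and suppose that $u$, $u[x\leftarrow a]$ and $u[y\leftarrow b]$ lie in $R$. If $v=u[x\leftarrow a][y\leftarrow b]$ is a homomorphism $J\to H$, then $v\in R$.

(b) Let $H$ have type (ii) or (iii), and let $u[x\leftarrow a],u[x\leftarrow a']\in R$ with $a\neq a'$. Suppose that every common out-neighbor of $a,a'$ is an out-neighbor of $c$, and likewise for in-neighbors. Then $u[x\leftarrow c]\in R$.

*Proof.* (a) We may assume $a\ne u_x$. Only constraints containing both $x$ and $y$ need checking. Let $Q$ be the relation that such a constraint defines on its variables.

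Form five rows from $Q$. The first three are the restrictions of the given solutions. Choose the fourth to violate $A(x,y)$, unless $(x,y)$ is an arc of $J$, in which case it is arbitrary. Choose the fifth in the same way for $(y,x)$.

We check that $v$ satisfies every equality or $A$-constraint common to these rows. If the constraint does not involve both $x$ and $y$, then $v$ agrees on its variables with the second or third row. The equality $x=y$ fails in one of the first two rows. Finally, $A(x,y)$ or $A(y,x)$ holds in all rows only if it corresponds to an arc of $J$. By Lemma 2.2, a member of $\mathrm{pPol}_5(\{A\})$ maps the rows to the restriction of $v$, which is therefore in $Q$.

(b) The partial operation with $f(a,a')=c$ and $f(d,d)=d$ for all $d$ preserves $A$. The only case not covered by the hypothesis is that of two loops $(a,a),(a',a')$. This case occurs only in type (ii), where $(c,c)\in A$. Apply $f$ to the two solutions. ∎

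By (a), consecutive changes in different weak components of $J$ can be interchanged. Thus $s$ and $t$ are connected exactly when these components can be changed from their $s$-values to their $t$-values one after another, in a fixed order. We check that the intermediate assignments are solutions, and treat each component with all other variables fixed. The conclusions of Lemma 5.2 remain valid, and a component with one variable is trivial.

From now on, $J$ is weakly connected and has $n\ge2$ vertices. All solutions reachable from $s$ then map into the same weak component of $H$, so we restrict attention to that component.

### 5.2 Lifting to a tree

For types (i) and (ii), let $T$ be the universal covering tree of the underlying simple graph of $H$. Its vertices are the non-backtracking walks from a base vertex. Let $\pi$ be the covering map and $\Pi$ the group of deck transformations. Write $a\to b$ if $a,b$ are equal or adjacent in $T$ and $(\pi a,\pi b)\in A$.

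For type (iii), let $T$ be the path on $\mathbb Z$, let $\pi$ be reduction modulo $p$, and let $\Pi$ consist of the translations by multiples of $p$. Write $a\to b$ if $q\le b-a\le p-q$.

Let $d$ be the distance in $T$, and let $[a,b]$ be the path from $a$ to $b$. Put $\delta=2$ for type (i) and $\delta=1$ otherwise. The following facts hold for all three types.

* The group $\Pi$ preserves $\to$ and acts freely and transitively on each fiber of $\pi$.
* The map $\pi$ is a bijection from the out-neighbors of $a$ to those of $\pi a$, and likewise for in-neighbors.
* If $a\to b$, then $d(a,b)\le|D|$.
* Every $g\in\Pi\setminus\{1\}$ translates a line, its *axis*, by a positive length $\tau(g)$. Every path $[a,ga]$ meets the axis, and $d(a,ga)=\tau(g)+2d(a,\text{axis})$ (Serre, 1980, Section I.6.4).

Below, a *common neighbor* means a common in-neighbor or a common out-neighbor.

**Lemma 5.3.**

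(a) Let $a\in T$, and let $c\ne\pi a$ have a common neighbor with $\pi a$. There is $a'\in\pi^{-1}(c)$ such that $a\to b$ and $(c,\pi b)\in A$ imply $a'\to b$, and likewise for in-neighbors. In type (i), $d(a,a')=2$. In the other types, these implications hold with $a'$ replaced by any vertex of $[a,a']$.

(b) Suppose that $d(a,a')=d(b,b')=\delta$ and that $a'\to b'$, $a\to b'$, $a'\to b$, and $o\to o'$. If $\delta$ divides $d(o,a')$, and
$$d(o,a)\le d(o,a'),\qquad d(o',b)\le d(o',b'),$$
then $a\to b$.

*Proof.* (a) Two distinct common neighbors outside $\{\pi a,c\}$ would give a 4-cycle of algebraic girth zero. So the common neighbor $h$ is unique in type (i), and also in type (ii) when $\pi a$ and $c$ are nonadjacent. Let $a'$ be the end of the lift of the walk $\pi a,h,c$ starting at $a$. Every relevant $b$ is the middle vertex of this lift, which has a loop in type (ii).

If $\pi a$ and $c$ are adjacent in type (ii), a common neighbor outside $\{\pi a,c\}$ would give a transitive triangle. Take $a'$ to be the vertex over $c$ adjacent to $a$. Every relevant $b$ lies in $\{a,a'\}$, and the implications follow.

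In type (iii), each relevant $b$ determines a lift $a'$ of $c$ with $|a-a'|\le p-2q<p/2$. There is only one such lift. The last assertion holds because neighborhoods are intervals.

(b) In type (i), $a,b',a',b$ is a path. The inequalities put $o$ on the $b'$-side of the edge $a'b'$ and $o'$ on its $a'$-side. Since $o,o'$ are adjacent, $o=b'$. This contradicts the divisibility assumption, so the situation cannot occur.

In type (ii), suppose first that $a'\ne b'$. Then $a=b'$ and $b=a'$, because $T$ has no triangle. The inequalities force $(o,o')=(a,b)$, so $a\to b$. If $a'=b'$, then $o$ and $o'$ lie in the components of $T-a'$ containing $a$ and $b$, respectively. As $d(o,o')\le1$, we get $a=b$, and again $a\to b$.

In type (iii), $b-a>p-q$ would force $a'=a+1$ and $b'=b-1$. Then $o\le a$ and $o'\ge b$, contrary to $o\to o'$. The case $b-a<q$ is symmetric. ∎

Fix a spanning tree of $J$ with root $r$. Lift $s$ to $\tilde s\in T^n$ so that $\tilde s_x\to\tilde s_y$ for all its arcs $(x,y)$. For every arc $e=(x,y)$ of $J$, let $g_e\in\Pi$ be the unique element with $\tilde s_x\to g_e\tilde s_y$. Define
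$$Y=\{u\in T^n:u_x\to g_eu_y\text{ for all arcs }e=(x,y)\},\qquad \tilde R=\{u\in Y:\pi u\in R\}.$$
Join two members of $\tilde R$ if they differ in one coordinate and the two values there have distance $\delta$. Let $K$ be the component of $\tilde s$.

**Lemma 5.4.** The solutions $s,t$ are connected if and only if $K$ contains a lift of $t$.

*Proof.* A path in $\tilde R$ projects to a walk in $G(R)$. Conversely, let $u\in\tilde R$, and consider an edge of $G(R)$ that changes coordinate $x$ of $\pi u$ to $c$. Since $x$ is not isolated in $J$, Lemma 5.3(a) applies with $a=u_x$ and gives $u[x\leftarrow a']\in\tilde R$.

In type (i), this change is an edge of $\tilde R$. In the other types, move coordinate $x$ along $[a,a']$. The intermediate tuples lie in $Y$ by Lemma 5.3(a), and they project into $R$ by Lemma 5.2(b). ∎

### 5.3 The algorithm

For $z\in Y$, a *greedy walk toward $z$* starts at $\tilde s$ and repeatedly takes an edge of $\tilde R$ that moves some coordinate $x$ by $\delta$ steps toward $z_x$. It stops when there is no such edge.

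**Lemma 5.5.** Let $z\in Y$. Suppose that, for each $x$, some $u\in K$ has $u_x=z_x$. Then every greedy walk toward $z$ ends at $z$. In particular, $z\in K$.

*Proof.* For each $x$, order the vertices of $T$ by distance from $z_x$. Break ties so that a vertex of $[\tilde s_x,z_x]$ precedes the others at its distance. Direct each edge of $K$ toward the smaller value. Since $T$ is locally finite, there is no infinite directed path.

We show that the heads of two edges leaving the same tuple $u$ have a common descendant. Suppose first that the edges set distinct coordinates $x,y$ to $a,b$. If $e=(x,y)$ is an arc of $J$, apply Lemma 5.3(b) to the changes from $u_x$ to $a$ and from $g_eu_y$ to $g_eb$, with $(o,o')=(z_x,g_ez_y)$. The divisibility assumption holds because $z_x$ occurs in coordinate $x$ within $K$. Treat an arc $(y,x)$ in the same way. The tuple with both changes lies in $Y$, and hence in $\tilde R$ by Lemma 5.2(a). It is a common descendant.

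Suppose next that both edges change $x$. If $\delta=1$, they coincide. If $\delta=2$, the two new values are adjacent in $T$ to a common vertex, because $x$ is not isolated in $J$. The two heads are then equal or joined by an edge, and the smaller is a common descendant.

Newman's lemma (Newman, 1942) states that a connected digraph with these two properties has a unique sink, reachable from every vertex. Each coordinate of this sink is the least value that occurs there in $K$. So the sink is $z$.

Finally, at a tuple whose coordinates lie on the paths $[\tilde s_x,z_x]$, the outgoing edges are exactly the greedy steps. A greedy walk can therefore stop only at $z$. ∎

It remains to limit the number of lifts of $t$ that must be tested. The case distinction below follows Wrochna (2020).

**Lemma 5.6.** In polynomial time one can compute a set $U\subseteq T$ of size $O(n)$, within distance $O(n)$ of $\tilde s_r$, with the following property. If $K$ contains a lift of $t$, then it contains one with a coordinate in $U$.

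*Proof.* Choose a lift $\tilde t\in K$ minimizing $\ell=d(\tilde s_r,\tilde t_r)$, and write $[\tilde s_r,\tilde t_r]=(v_0,\dots,v_\ell)$. Fix a greedy walk from $\tilde s$ to $\tilde t$, which exists by Lemma 5.5. Minimality gives the following.

> $(\dagger)$ Suppose that $g\in\Pi$ commutes with every $g_e$, and that $u,gu\in K$ for some $u$. Then $gv_i\ne v_j$ for all $i<j$.

Indeed, such a $g$ is an automorphism of $\tilde R$ with $gK=K$, so $g^{-1}\tilde t$ is another lift in $K$. If $gv_i=v_j$, then $d(v_0,g^{-1}v_\ell)\le i+\ell-j<\ell$.

*Case 1: every $g_e$ is the identity.* The type is (i) or (ii), because in type (iii) the digraph $J$ is symmetric while $\to$ is acyclic. The coordinates of $\tilde s$ thus form a subtree $T_s$, and those of $\tilde t$ form a subtree $T_t$.

Suppose that these subtrees have distance greater than $2|D|^2$. For each edge $v_iv_{i+1}$ of the path between them, define a tuple $z^i$. In type (ii), put $z^i_x=v_i$ for all $x$. In type (i), let $z^i_x$ be the end of the edge at even distance from $\tilde s_x$. In both cases, coordinate $x$ takes the value $z^i_x$ during the greedy walk.

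We have $z^i\in Y$. This is immediate in type (ii). In type (i), let $(x,y)$ be an arc of $J$. Its two coordinates remain adjacent during the walk and cross the edge $v_iv_{i+1}$ one at a time. At some moment they are therefore its two ends, and parity gives $z^i_x\to z^i_y$. Lemma 5.5 now gives $z^i\in K$.

By the pigeonhole principle, two indices $i<j$ have the same parity and satisfy $(\pi v_i,\pi v_{i+1})=(\pi v_j,\pi v_{j+1})$. The element $g\in\Pi$ with $gv_i=v_j$ then satisfies $gz^i=z^j$, contrary to $(\dagger)$. So we can take $U$ to be the set of vertices within distance $2|D|^2$ of $T_s$.

*Case 2: some $g_e$ is not the identity.* Put $M=n|D|$. For $u\in Y$, the spanning tree shows that any two coordinates have distance at most $M-|D|$. It follows that $d(u_r,g_eu_r)\le2M$ for every arc $e$.

Suppose that $\ell\ge20M$, and consider the segment $\sigma=(v_M,\dots,v_{\ell-M})$. Each path $[\tilde s_x,\tilde t_x]$ contains $\sigma$, and its other vertices lie within distance $M$ of $v_0$ or $v_\ell$. The axis of each $g_e\ne1$ passes within distance $M$ of both $v_0$ and $v_\ell$, so it contains $\sigma$ too. Each $g_e$ therefore shifts along $\sigma$ by at most $2M$. Hence $g_eg_f$ and $g_fg_e$ agree at $v_{10M}$, and the $g_e$ commute because the action is free.

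Take $g_e\neq1$, and choose $g\in\{g_e^2,g_e^{-2}\}$ that shifts forward along $\sigma$. Its translation length $\tau$ is even and at most $4M$. The greedy walk contains a tuple $u$ with $u_r=v_{10M}$. Every coordinate of this tuple has the form $u_x=v_j$ with $9M\le j\le11M$. So coordinate $x$ later takes the value $gu_x=v_{j+\tau}$. Since $gu\in Y$, Lemma 5.5 gives $gu\in K$, contrary to $(\dagger)$. Hence $\ell<20M$.

Now fix an arc $e=(x,y)$ with $g_e\ne1$. Following the spanning tree from $y$ to $x$, and then $e$, gives a sequence $\tilde t_y,\dots,\tilde t_x,g_e\tilde t_y$ with consecutive distances at most $|D|$. The path $[\tilde t_y,g_e\tilde t_y]$ meets the axis of $g_e$, and this axis is $g_e$-invariant. So some coordinate of $\tilde t$ is within distance $|D|$ of the axis.

Take $U$ to be the set of vertices within distance $|D|$ of this axis and within distance $21M$ of $\tilde s_r$. Since $T$ has bounded degree, $|U|=O(n)$. The axis is all of $T$ in type (iii). Otherwise it is computed by cyclically reducing a closed walk that represents $g_e$. ∎

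*Proof of Theorem 5.1.* A lift of $t$ in $Y$ is determined by any one coordinate, by propagation along the spanning tree. Lemma 5.6 therefore leaves $O(n^2)$ candidates. Discard those outside $Y$, and run a greedy walk toward each of the others. Each walk has $O(n^2)$ steps, and each step is found in polynomial time by evaluating the constraints. By Lemmas 5.4–5.6, the instance is a yes instance exactly when one of these walks reaches its target. ∎

**Remark 5.7.** Theorem 5.1 covers many more relations than recoloring instances express. Let $H=K_3$. A random choice gives an exponentially large set $X\subseteq D^n$ in which any five distinct tuples show all $3^5$ columns. Every total polymorphism of $K_3$ is a projection followed by a permutation of the colors (Greenwell and Lovász, 1974). It follows that the closure of any subset of $X$ under color permutations is invariant under $\mathrm{pPol}_5(\{A\})$. This gives doubly exponentially many $n$-ary relations, whereas formulas over $A$, equality and constants express only $2^{O(n^2)}$.

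## 6 Conclusion

Assuming P ≠ PSPACE, we have determined which Boolean languages have their tractability guaranteed by finitely many partial polymorphisms. They are those in the two classes characterized by Kimura and those in one further class of arity five, and they do not exhaust the tractable languages. Under the same assumption there is no such finite list on three elements. For the three digraph families of Section 5, arity five suffices.

Two questions remain open. The first is whether the arity can be bounded in terms of $|D|$ for languages containing all singleton unary relations, to which the construction of Section 4 does not apply. The second is whether every digraph whose recoloring problem with constants is in P has finitely many partial polymorphisms that guarantee tractability.
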